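# Relaxation of Convex Functionals with Linear Growth under a Differential Constraint in a Generic Medium

Claude

*Autonomous unpublished manuscript*

Let $f(x,z)$ be measurable in $x\in\Omega\subset\mathbb R^N$, $N\ge2$, and convex, coercive and of linear growth in $z$. The Bouchitté–Valadier formula relaxes $\int f(x,v)\,dx$ when $v$ is free, and it can fail when $v$ has to be a gradient. We prove that for curl-free vector fields it becomes exact once the medium is composed with a volume-preserving homeomorphism which is generic in the sense of Baire. We then treat every constant rank constraint whose wave cone spans the space, assuming that $f$ approaches its recession function uniformly. The singular term is still generically exact, and the absolutely continuous term needs an explicit correction given by the wave cone. The same functional is the lowest $\Gamma$-limit under uniformly small smooth volume-preserving displacements of the medium. In three-dimensional incompressible plasticity the correction turns the von Mises criterion into that of Tresca.

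## INTRODUCTION

Let $\Omega$ be a bounded open subset of $\mathbb R^N$, $N\ge 2$, and let $f$ be a convex normal integrand, coercive and of linear growth. Bouchitté and Valadier [8] proved that the $\sigma(\mathcal M^b,\mathcal C_0)$ lower semi-continuous hull of $I_f(v)=\int_\Omega f(x,v)\,dx$ is
$$\bar F(\lambda)=\int_\Omega g(x,\lambda_a)\,dx+\int_\Omega h(x,\lambda_s),\qquad g=f\,\square\,h .$$
Here $\square$ is the infimal convolution and $h(x,\cdot)$ is the support function of
$$\Gamma(x)=\operatorname{cl}\{\varphi(x)\mid \varphi\in\mathcal C_0,\ I_{f^*}(\varphi)<\infty\}.$$
They were motivated by plasticity, where $v$ is the gradient or the strain of a displacement. However, the approximating fields which define $\bar F$ need not be gradients. As a result $\bar F(Du)$ can be much smaller than the relaxed energy, even for two materials separated by a line (Example 1). This suggests two questions.

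FIRST QUESTION. The construction of $\bar F$ uses only the topology and the measure of $\Omega$, so it commutes with every volume-preserving homeomorphism $\Phi$. The notion of gradient does not. What is the relaxed energy of the medium $f(\Phi(x),z)$ for a typical $\Phi$?

SECOND QUESTION. The position of a medium is never known exactly. If it is displaced by smooth volume-preserving maps tending uniformly to the identity, what is the lowest energy obtained in the limit?

The two questions have the same answer. Write the constraint as $\mathcal Av=0$, where $\mathcal A$ has constant rank and its wave cone $\Lambda$ spans $\mathbb R^d$. Suppose either that $\Lambda=\mathbb R^d$, as for gradients of scalar functions, or that $f$ approaches $f_\infty$ uniformly in the sense of (H2) below, as in incompressible plasticity. Let $h^\Lambda(x,\cdot)$ be the support function of
$$\Gamma^\Lambda(x)=\{\sigma\mid \sigma\cdot z\le h(x,z)\ \ \forall z\in\Lambda\}.$$
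The answer, on the measures satisfying $\mathcal A\lambda=0$, is
$$G(\lambda)=\int_\Omega (f\,\square\,h^\Lambda)(x,\lambda_a)\,dx+\int_\Omega h(x,\lambda_s),$$
the integrands being composed with $\Phi$ in the first question (Theorems 4 and 5). It equals $\bar F(\lambda)$ when $\Lambda=\mathbb R^d$ or when $I_f$ is lower semi-continuous, but not in general.

For scalar functions and measurable coefficients, Bouchitté and Dal Maso [6] represented the relaxed functional on $BV$. Their integrands are defined by duality with fields of controlled divergence. In the vector case the global method of Bouchitté, Fonseca, and Mascarenhas [7] gives densities through limits of Dirichlet problems. For a general operator $\mathcal A$, Arroyo-Rabasa, De Philippis, and Rindler [2] assume a modulus of continuity in $x$. In heterogeneous plasticity, Francfort and Giacomini [12] showed that the dissipation on a smooth interface should not be computed from the intersection of the two yield sets, which is the rule given by $\bar F$. They obtained smaller dissipations by inserting a thin layer of a third material [13]. We know of no earlier explicit formula that covers all measurable media up to a generic displacement. Nor do we know of an earlier derivation of the intersection rule from two materials alone.

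The operation $h\mapsto h^\Lambda$ comes from the theory of light structures (Bouchitté [5]; Babadjian, Iurlano, and Rindler [4]). A Tresca model was derived from brittle damage in [3]. Our upper bound combines rearrangements on sets of small volume with a theorem of Kirchheim and Kristensen [15]. Our lower bound combines the interchange theorem of [8] with a form of Bouchitté's vanishing mass conjecture, which Gennaioli and Rindler [14] proved for first-order operators. Category arguments in the group of volume-preserving homeomorphisms go back to Oxtoby and Ulam [16].

Section 2 collects the tools and Section 3 contains the two main theorems. In Section 4 we compare $G$ with $\bar F$ and obtain a criterion for lower semi-continuity. Section 5 gives examples.

## 1. NOTATIONS

The spaces $\mathcal C_0$, $L^1$ and $\mathcal M^b$ consist of $\mathbb R^d$-valued functions and measures on $\Omega$. We identify $v\in L^1$ with $v\,dx$. The Lebesgue decomposition is $\lambda=\lambda_a\,dx+\lambda_s$, and $|A|$ is the Lebesgue measure of $A$. If $p(x,\cdot)$ is sublinear, $\int p(x,\lambda)$ stands for $\int p(x,d\lambda/d|\lambda|)\,d|\lambda|$. As in [8], $\delta(\cdot|C)$ and $\delta^*(\cdot|C)$ are the indicator and support functions of $C$, $f^*$ is the polar of $f$, and $f_\infty$ is its recession function.

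Weak convergence of measures refers to $\sigma(\mathcal M^b,\mathcal C_0)$. Take $(\varphi_i)_{i\ge1}$ dense in the unit ball of $\mathcal C_0$ and set $\|\lambda\|_*=\sum2^{-i}|\langle\lambda,\varphi_i\rangle|$. This norm is separable, is dominated by the total variation, and metrizes the weak topology on bounded sets.

Let $\mathcal A=\sum_{|\alpha|=k}A_\alpha\partial^\alpha$, $k\ge1$, have constant real coefficients and act on $\mathbb R^d$-valued distributions. Set
$$\mathbb A(\xi)=\sum A_\alpha\xi^\alpha,\qquad \Lambda=\bigcup_{|\xi|=1}\ker\mathbb A(\xi),\qquad \mathcal N=\{\lambda\in\mathcal M^b\mid \mathcal A\lambda=0\text{ in }\Omega\}.$$
The cone $\Lambda$ is closed and symmetric. We always assume:

**(H0)** The rank of $\mathbb A(\xi)$ is constant for $\xi\ne0$, and $\Lambda$ spans $\mathbb R^d$.

In the proofs we suppose, after a change of scale, that $\bar\Omega\subset\,]0,1[^N$. We regard $\Omega$ as a subset of $\mathbb T=\mathbb R^N/\mathbb Z^N$ and extend functions by zero. As in Fonseca and Müller [11], let $\Pi$ be the Fourier multiplier on $\mathbb T$ whose symbol is the orthogonal projection onto $(\ker\mathbb A(\xi))^\perp$ for $\xi\neq0$, and $0$ for $\xi=0$. It is a contraction of $L^2$, and $\mathcal A(v-\Pi v)=0$ on $\mathbb T$ for every distribution $v$.

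We denote by $\mathcal G$ the group of homeomorphisms of $\mathbb R^N$ which preserve the Lebesgue measure and equal the identity outside $\Omega$. It is complete for the distance $\|\Phi-\Psi\|_\infty+\|\Phi^{-1}-\Psi^{-1}\|_\infty$. Its subgroup $\mathcal G^\infty$ consists of the $\mathcal C^\infty$ diffeomorphisms which equal the identity outside a compact subset of $\Omega$.

## 2. PRELIMINARY RESULTS

**2.1.** We shall use the following known results.

**(R1)** ([8, Theorem 1 and 2.2], for a linear integrand.) Let $\mathcal H\subset\mathcal C_0$ be non-empty and PCU-stable, that is, stable under combinations by finite smooth partitions of unity. Let $p(x,z)=\sup_{\varphi\in\mathcal H}\varphi(x)\cdot z$. Then $\sup_{\varphi\in\mathcal H}\langle\gamma,\varphi\rangle=\int p(x,\gamma)$ for every $\gamma\in\mathcal M^b$.

**(R2)** (De Philippis and Rindler [10].) If $\lambda\in\mathcal N$, then $d\lambda_s/d|\lambda_s|\in\Lambda$ holds $|\lambda_s|$-a.e.

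**(R3)** (Kirchheim and Kristensen [15, Theorem 1.1].) Let $q:\mathbb R^d\to\mathbb R$ be positively homogeneous, and convex on each line directed by an element of the spanning cone $\Lambda$. Then at each point of $\Lambda$ it has a linear minorant which is exact at that point.

**(R4)** (Brenier and Gangbo [9].) If $N\ge2$, every measure-preserving map of an open cube into itself is a limit in measure of smooth volume-preserving diffeomorphisms of the cube which equal the identity near its boundary.

**(R5)** (Subsequence splitting lemma [1, Section 5.2].) Every bounded sequence of $L^1$ has a subsequence $(v_n)$ for which there are sets $S_n$ with $|S_n|\to0$ and $(v_n1_{\Omega\setminus S_n})$ equi-integrable.

**2.2.** The first lemma allows us to localize the constraint.

**Lemma 1.** *Let $\psi\in\mathcal D(\Omega)$. The map $\lambda\mapsto\Pi(\psi\lambda)$ sends bounded subsets of $\mathcal N$ to relatively compact subsets of $L^1(\mathbb T)$.*

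*Proof.* For $\lambda\in\mathcal N$ the Leibniz formula gives $\mathcal A(\psi\lambda)=\sum_{|\beta|<k}\partial^\beta(\psi_\beta\lambda)$, where the $\psi_\beta$ are matrix-valued test functions. The symbol of $\Pi$ is $\mathbb A^\dagger\mathbb A$. By (H0) the pseudo-inverse $\mathbb A^\dagger$ is smooth off $0$ and homogeneous of degree $-k$. Hence $\Pi(\psi\lambda)=\sum K_\beta*(\psi_\beta\lambda)$, where the symbol of $K_\beta$ is smooth off $0$ and homogeneous of degree $\le-1$.

The $j$th Littlewood–Paley piece of $K_\beta$ has $L^1$ norm $O(2^{-j})$, so $K_\beta\in L^1(\mathbb T)$. Approximating $K_\beta$ by trigonometric polynomials shows that convolution with it is compact from measures to $L^1$. ∎

**2.3.** A *splitting* changes a finitely supported probability $\nu$ into $\nu+m(t\delta_{z_1}+(1-t)\delta_{z_2}-\delta_z)$, where
$$0\le t\le 1,\qquad z=tz_1+(1-t)z_2,\qquad z_1-z_2\in\Lambda,\qquad 0\le m\le\nu(\{z\}).$$
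A *laminate* is obtained from a Dirac mass by finitely many splittings. Translates, dilates and convolutions of laminates are laminates. If $\Lambda=\mathbb R^d$, every finitely supported probability is a laminate.

**Lemma 2.** *Let $A\subset\Omega$ be measurable, $\nu$ a laminate with barycenter $z$, and $\varepsilon>0$. There is a simple function $c$, vanishing outside $A$, such that $|A\cap\{c=\zeta\}|=|A|\,\nu(\{\zeta\})$ for all $\zeta$, and*
$$\|c-z1_A\|_*+\|\Pi(c-z1_A)\|_1\le\varepsilon .$$

*Proof.* By induction it suffices to treat $\nu=t\delta_{z_1}+(1-t)\delta_{z_2}$, with $z_1-z_2\in\ker\mathbb A(\xi)$ and $|\xi|=1$. Let $\chi$ be $1$-periodic, equal to $1-t$ on $[0,t[$ and to $-t$ on $[t,1[$. The fields $\omega_n(x)=\chi(nx\cdot\xi)(z_1-z_2)$ belong to $\mathcal N$ and tend to $0$ in $\sigma(L^\infty,L^1)$. For $\psi\in\mathcal D(\Omega)$,
$$\|\Pi(1_A\omega_n)\|_1\le\|\Pi(\psi\omega_n)\|_1+|z_1-z_2|\,\|1_A-\psi\|_2 .$$
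So $\Pi(1_A\omega_n)\to0$ in $L^1$ by Lemma 1. On $A$ the function $z+\omega_n$ takes the values $z_1,z_2$, in proportions tending to $t,1-t$. A modification on a set of vanishing measure, hence small in $L^2$, makes these proportions exact. ∎

**2.4.** The next statement restricts the directions in which $\mathcal A$-free fields can concentrate.

**Proposition 3.** *Let $H:\mathbb R^d\to\mathbb R$ be sublinear and non-negative on $\Lambda$. Let $v_n=a_n+c_n$ be bounded in $L^1(\mathbb T)$, with $\mathcal Av_n=0$ on $\mathbb T$, $(a_n)$ equi-integrable, and $c_n\to0$ in measure. Then $\liminf\int H(c_n)\,dx\ge0$.*

*Commentary.* This is a form of the vanishing mass conjecture [5], proved for first-order operators in [14]. We need the term $a_n$, and strains require a second-order operator, so a complete proof is given in the Appendices. We claim no priority for this tool. The scheme of the proof, an entropy estimate along a semigroup, comes to our recollection from [14].

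## 3. DESCRIPTION OF THE RELAXED FUNCTIONAL

Let $f:\Omega\times\mathbb R^d\to\mathbb R$ be a convex normal integrand. From now on we suppose:

**(H1)** There are $0<r_0\le r_1$ and an integrable $b\ge0$ such that $r_0|z|-b(x)\le f(x,z)\le r_1|z|+b(x)$.

For the upper bounds we shall also need:

**(H2)** Either (a) $\Lambda=\mathbb R^d$, or (b) for each $\varepsilon>0$ there is an integrable $b_\varepsilon$ such that $f(x,z)\ge f_\infty(x,z)-\varepsilon|z|-b_\varepsilon(x)$.

Condition (b) holds if $f^*$ is bounded on its domain. It also holds for every measurable arrangement of finitely many homogeneous materials.

For a set $U\subset\Omega$ of positive measure, put
$$C_U=\Big\{\sigma\in\mathbb R^d\ \Big|\ \int_Uf^*(x,\sigma)\,dx<\infty\Big\},\qquad h_U=\delta^*(\cdot|C_U).$$
The set $C_U$ is convex, and $r_0|\cdot|\le h_U\le r_1|\cdot|$. By [8, Proposition 6], $h(x,\cdot)$ is the supremum of the $h_U$ over the open neighborhoods $U$ of $x$. Since $h_U$ increases as $U$ shrinks, Dini's theorem on the unit sphere gives
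$$\forall x,\ \forall t<1,\ \exists U\text{ open},\ U\ni x,\qquad h_U\ge t\,h(x,\cdot).\tag{1}$$

For a sublinear $p$ with $r_0|\cdot|\le p\le r_1|\cdot|$, let
$$p^\Lambda(z)=\inf\Big\{\sum_{i=1}^l p(z_i)\ \Big|\ l\ge1,\ z_i\in\Lambda,\ \sum z_i=z\Big\}.$$
This is the support function of $\{\sigma\mid\sigma\cdot z\le p(z)\ \forall z\in\Lambda\}$. It equals $p$ on $\Lambda$, and $p\le p^\Lambda\le C|\cdot|$ with $C$ depending only on $r_1$ and $\Lambda$. By (1), $h^\Lambda(x,\cdot)=\sup_{U\ni x}h_U^\Lambda$, so $h^\Lambda$ is l.s.c.

Put $g^\Lambda(x,\cdot)=f(x,\cdot)\,\square\,h^\Lambda(x,\cdot)$. For $\Phi\in\mathcal G$ and $\lambda\in\mathcal N$, define
$$J_\Phi(\lambda)=\begin{cases}\displaystyle\int_\Omega f(\Phi(x),\lambda_a(x))\,dx&\text{if }\lambda_s=0,\\ +\infty&\text{otherwise,}\end{cases}$$
$$G_\Phi(\lambda)=\int_\Omega g^\Lambda(\Phi(x),\lambda_a(x))\,dx+\int_\Omega h(\Phi(x),\lambda_s).$$
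We write $G=G_{\rm id}$. The weak l.s.c. hull of $J_\Phi$ on $\mathcal N$ is denoted by $\bar J_\Phi$.

**Theorem 4.** *Under* (H0) *and* (H1), *$\bar J_\Phi\ge G_\Phi$ for every $\Phi\in\mathcal G$. If moreover* (H2) *holds, there is a dense $G_\delta$ subset of $\mathcal G$ whose elements satisfy*
$$\bar J_\Phi(\lambda)=G_\Phi(\lambda)\qquad\text{for all }\lambda\in\mathcal N .$$

**Theorem 5.** *Assume* (H0) *and* (H1), *and let $\Phi\in\mathcal G$.*

(1) *If $\Phi_n\to\Phi$ in $\mathcal G$, $v_n\in\mathcal N\cap L^1$, and $v_n\to\lambda$ weakly, then $\liminf J_{\Phi_n}(v_n)\ge G_\Phi(\lambda)$.*

(2) *Under* (H2) *there are $\Psi_n\in\mathcal G^\infty$, tending uniformly to the identity, with the following property. Each $\lambda\in\mathcal N$ is the weak limit of some $v_n\in\mathcal N\cap L^1$ with $J_{\Phi\circ\Psi_n}(v_n)\to G_\Phi(\lambda)$.*

*Remarks.* (1) The sequence $(\Psi_n)$ does not depend on $\lambda$. Thus $J_{\Phi\circ\Psi_n}$ $\Gamma$-converges to $G_\Phi$.

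(2) Hypothesis (H2) is used only in Lemma 8. Without it we assert only the lower bounds.

We begin with three reductions.

First, subtracting $f(x,0)$ from $f$ changes all the functionals by the same constant and does not change $C_U$. So we suppose $f(x,0)=0$. Then $f^*\ge0$, $f\le f_\infty$, and $f(x,\cdot)$ is $r_1$-Lipschitz.

Second, the integrand $f(\Phi(x),z)$ satisfies the same hypotheses as $f$, and the set it associates with $U$ is $C_{\Phi(U)}$. Its integrands $h,h^\Lambda,g^\Lambda$ are therefore those of $f$ composed with $\Phi$. So it suffices to prove Theorem 5 for $\Phi=\rm id$.

Third, by (R2) we may replace $h$ by $h^\Lambda$ in the singular term of $G$. Rockafellar's interchange of infimum and integral on $L^1$ [17, Theorem 3A] then gives, for $\lambda\in\mathcal N$,
$$G(\lambda)=\inf_{a\in L^1}\Big[I_f(a)+\int h^\Lambda(x,\lambda-a)\Big].\tag{2}$$

**Lemma 6.** *Let $T_n,T:\Omega\to\Omega$ preserve the measure, with $T_n\to T$ in measure. If $(a_n)$ is equi-integrable, then $\int|f(T_nx,a_n)-f(Tx,a_n)|\,dx\to0$.*

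*Proof.* For integrable $\phi$ we have $\phi\circ T_n\to\phi\circ T$ in $L^1$. Indeed this is clear for $\phi$ continuous with compact support, and composition is an isometry. Apply it to $f(\cdot,z)$ for $z$ in a finite net of the ball of radius $M$. The Lipschitz bound yields
$$\int\sup_{|z|\le M}|f(T_nx,z)-f(Tx,z)|\,dx\to0 .$$
The set $\{|a_n|>M\}$ contributes at most $2r_1\int_{\{|a_n|>M\}}|a_n|$, which is uniformly small for large $M$. ∎

*Proof of Theorem 5(1).* (a) The sequence $(v_n)$ is bounded in $L^1$. Pass to a subsequence which realizes the lower limit, and apply (R5). We may suppose that $a_n=v_n1_{\Omega\setminus S_n}$ converges to some $a$ in $\sigma(L^1,L^\infty)$. Then $c_n=v_n1_{S_n}$ converges weakly to $\gamma=\lambda-a$, and
$$J_{\Phi_n}(v_n)=\int f(\Phi_n,a_n)+\int f(\Phi_n,c_n).$$
By Lemma 6 and convexity, the lower limit of the first term is at least $I_f(a)$. In view of (2) it remains to prove
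$$\liminf\int f(\Phi_n,c_n)\ge\int h^\Lambda(x,\gamma).\tag{3}$$

(b) Call a pair $(U,\sigma)$ *admissible* if $U\subset\Omega$ is open and non-empty and $\sigma\cdot z<h_U(z)$ for all $z\in\Lambda\setminus\{0\}$. Fix such a pair. The unit sphere of $\Lambda$ is compact, so there is a finite set $D\subset C_U$ such that $p(z)=\max_{\tau\in D}\tau\cdot z$ satisfies $p(z)\ge\sigma\cdot z$ on $\Lambda$. The function $b'=1_U\max_{\tau\in D}f^*(\cdot,\tau)$ is integrable, and $f(y,\cdot)\ge p-b'(y)$ for $y\in U$.

Let $\psi\in\mathcal D(U)$ with $0\le\psi\le1$. For large $n$ we have $\Phi_n(\operatorname{supp}\psi)\subset U$, hence
$$\int\psi f(\Phi_n,c_n)\ge\int p(\psi c_n)-\int_{\Phi_n(S_n)}b' .$$
The last integral tends to $0$. Now the field
$$\psi v_n-\Pi(\psi v_n)=[\psi a_n-\Pi(\psi v_n)]+\psi c_n$$
is $\mathcal A$-free on $\mathbb T$, and the bracket is equi-integrable by Lemma 1. Proposition 3, with $H(z)=p(z)-\sigma\cdot z$, gives
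$$\liminf\int\psi f(\Phi_n,c_n)\ge\langle\gamma,\psi\sigma\rangle.\tag{4}$$

(c) Let $\mathcal H$ be the set of finite sums $\varphi=\sum\psi_i\sigma_i$, where $(U_i,\sigma_i)$ is admissible, $0\le\psi_i\in\mathcal D(U_i)$, and $\sum\psi_i\le1$. We have
$$\Big(1-\sum\psi_i\Big)f(\Phi_n,c_n)\ge-1_{S_n}\,b\circ\Phi_n .$$
Adding the inequalities (4), we see that the left side of (3) is at least $\langle\gamma,\varphi\rangle$ for every $\varphi\in\mathcal H$.

The set $\mathcal H$ is PCU-stable. Its values at $x$ lie in $\Gamma^\Lambda(x)$, and by (1) they include $t\Gamma^\Lambda(x)$ for each $t\in\,]0,1[$. Thus (R1) gives (3). ∎

For the upper bound we first replace measures by functions.

**Lemma 7.** *Let $\lambda\in\mathcal N$, $a\in L^1$, and $\gamma=\lambda-a$. Let $\mathcal U$ be a finite family of disjoint open cubes in $\Omega$ with $|\gamma|(\Omega\setminus\bigcup\mathcal U)<\varepsilon$. There are $v\in\mathcal N\cap L^1$ and a simple function $e$, vanishing outside $\bigcup\mathcal U$, such that*
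$$\|v-\lambda\|_*\le\varepsilon,\qquad\|v-a-e\|_1\le3\varepsilon,\qquad\sum_{U\in\mathcal U}\int_Uh_U^\Lambda(e)\,dx\le\int h^\Lambda(x,\gamma).$$

*Proof.* Choose compact sets $K_U\subset U$ whose union $K$ satisfies $|\gamma|(\Omega\setminus K)<\varepsilon$. Let $(\psi_l)_{l\ge1}\subset\mathcal D(\Omega)$ be a locally finite partition of unity. By Lemma 1, $\pi_l=\Pi(\psi_l\lambda)$ is integrable.

Choose mollifiers $\rho_l$ whose radii are smaller than $\operatorname{dist}(\operatorname{supp}\psi_l,\partial\Omega)$ and than all the $\operatorname{dist}(K_U,\partial U)$. Take them so fine that
$$\|\rho_l*\pi_l-\pi_l\|_1,\qquad\|\rho_l*(\psi_la)-\psi_la\|_1,\qquad\|\rho_l*(\psi_l\lambda)-\psi_l\lambda\|_*$$
are each at most $2^{-l-1}\varepsilon$. Define on $\Omega$
$$v=\sum_l[\rho_l*(\psi_l\lambda)+\pi_l-\rho_l*\pi_l],\qquad e_0=\sum_l\rho_l*(\psi_l1_K\gamma).$$
Both series converge absolutely in $L^1$. The measures $\mu_l=\psi_l\lambda-\pi_l$ are $\mathcal A$-free on $\mathbb T$, and $v-\lambda=\sum(\rho_l*\mu_l-\mu_l)$ on $\Omega$. Hence $v\in\mathcal N$. Moreover $\|v-\lambda\|_*\le\varepsilon$ and $\|v-a-e_0\|_1\le2\varepsilon$.

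The function $e_0$ vanishes outside the cubes. By sublinearity,
$$\int_Uh^\Lambda_U(e_0)\,dx\le\int_{K_U}h_U^\Lambda(\gamma)\le\int_Uh^\Lambda(x,\gamma).$$
Take for $e$ the averages of $e_0$ on a fine subdivision of each cube, and use Jensen's inequality. ∎

The next lemma produces a concentrated laminate. It also finds, somewhere in $U$, material on which the values of this laminate are cheap.

**Lemma 8.** *Assume* (H2). *Let $U\subset\Omega$ be open and non-empty, $z\in\mathbb R^d$, and $m,\varepsilon,\eta>0$. There are a laminate $\nu$ with barycenter $z$ and a simple function $\tilde c$, vanishing outside $U$, such that*
$$|\{\tilde c=\zeta\}|=m\,\nu(\{\zeta\})\ \ \forall\zeta\ne0,\qquad|\{\tilde c\ne0\}|\le\eta,\qquad I_f(\tilde c)\le m\,h_U^\Lambda(z)+\varepsilon .$$

*Proof.* (a) Suppose $\Lambda=\mathbb R^d$. Let $(\sigma_j)_{j\ge1}$ be dense in the complement of $\operatorname{cl}C_U$. By cutting $U$ into finitely many small pieces we find $S_j\subset U$ with $|S_j|\le2^{-j}\min(\eta,m)$ and $\int_{S_j}f^*(\cdot,\sigma_j)=\infty$. Let $S=\bigcup S_j$. The convex set $C_S$ has non-empty interior and contains no $\sigma_j$. Hence $C_S\subset\operatorname{cl}C_U$.

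The function
$$\phi(\zeta)=\inf\Big\{I_f(c)\ \Big|\ c\in L^1,\ c=0\text{ outside }S,\ \int c=\zeta\Big\}$$
is convex and finite. By [17] its polar is $\int_Sf^*(\cdot,\sigma)$, which is non-negative. Therefore $\phi=\phi^{**}\le h_S\le h_U$. By approximation there is a simple function $\tilde c$, vanishing outside $S$, with $\int\tilde c=mz$ and $I_f(\tilde c)\le mh_U(z)+\varepsilon$. Since $|S|\le m$, the first formula of the statement defines a probability $\nu$, the remaining mass being put at $0$. It is a laminate with barycenter $z$.

(b) Suppose (H2)(b). Let $q(\zeta)=\operatorname{ess\,inf}_{y\in U}f_\infty(y,\zeta)$, and let $\hat q(\zeta)$ be the infimum of $\int q\,d\nu$ over the laminates with barycenter $\zeta$. Then $0\le\hat q\le q$, and $\hat q$ is positively homogeneous and convex in the directions of $\Lambda$. We claim that
$$\hat q\le h_U\quad\text{on }\Lambda.\tag{5}$$
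Let $\zeta\in\Lambda$. By (R3) there is a linear minorant $\sigma$ of $\hat q$ with $\sigma\cdot\zeta=\hat q(\zeta)$. Testing on a countable dense set shows that $\sigma$ minorizes $f_\infty(y,\cdot)$ for a.e. $y\in U$. For such $y$, for $0<t<1$, and for all $\zeta'$,
$$t\sigma\cdot\zeta'\le f_\infty(y,\zeta')-(1-t)r_0|\zeta'|\le f(y,\zeta')+b_{(1-t)r_0}(y).$$
So $t\sigma\in C_U$, which proves (5).

Fix $\varepsilon'>0$. By (5) we can write $z=z_1+\dots+z_l$ with $z_i\in\Lambda$, and find laminates $\nu_i$ with barycenters $z_i$, such that $\sum\int q\,d\nu_i\le h_U^\Lambda(z)+\varepsilon'$. For $0<s<1$ let $\nu_i^s$ be the image of $\nu_i$ under $\zeta\mapsto\zeta/s$. Since $z_i\in\Lambda$, the measure $(1-s)\delta_0+s\nu_i^s$ is a laminate with barycenter $z_i$. The convolution of these $l$ measures is a laminate with barycenter $z$, of the form
$$\nu=(1-s)^l\delta_0+s(1-s)^{l-1}\sum_i\nu_i^s+\nu',$$
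where $\nu'\ge0$ has mass $O(s^2)$ and first moment $O(s)$.

For each $i$ and each atom $\zeta\neq0$ of $\nu_i$, the set $\{y\in U\mid f_\infty(y,\zeta)<q(\zeta)+\varepsilon'/l\}$ has positive measure and does not depend on $s$. For small $s$ we can choose in these sets pairwise disjoint subsets of measures $ms(1-s)^{l-1}\nu_i(\{\zeta\})$. Put $\tilde c=\zeta/s$ on them. Place the non-zero atoms of $m\nu'$ elsewhere in $U$, and put $\tilde c=0$ on the rest. Then $|\{\tilde c\ne0\}|=O(s)$. Since $f\le f_\infty\le r_1|\cdot|$,
$$I_f(\tilde c)\le m\,[h_U^\Lambda(z)+2\varepsilon'+O(s)].$$
Take $\varepsilon'$ and then $s$ small enough. ∎

*Proof of Theorem 5(2).* Fix $\lambda^1,\dots,\lambda^n\in\mathcal N$ and $\varepsilon>0$. In (a)–(c) we construct $\Psi\in\mathcal G^\infty$ and $w^1,\dots,w^n\in\mathcal N\cap L^1$ such that
$$\|\Psi-{\rm id}\|_\infty\le\varepsilon,\qquad\|w^j-\lambda^j\|_*\le2\varepsilon,\qquad J_\Psi(w^j)\le G(\lambda^j)+C\varepsilon.\tag{6}$$
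In this proof $C$ denotes constants depending only on $r_1$.

(a) Choose $a^j$ which is $\varepsilon$-optimal in (2) for $\lambda^j$, and let $\gamma^j=\lambda^j-a^j$. Take a grid of open cubes, of diameter at most $\varepsilon$, whose faces are not charged by the $|\gamma^j|$. Let $\mathcal U$ be the family of those cubes whose closures lie in $\Omega$. If the grid is fine enough, Lemma 7 applies to each $j$ and gives $v^j$ and $e^j$.

Enumerate as $(j_i,U_i,z_i)$, $1\le i\le P$, the triples for which
$$A_i=\{x\in U_i\mid e^{j_i}(x)=z_i\},\qquad U_i\in\mathcal U,$$
has positive measure. Choose $\eta>0$ such that $|S|\le2\eta$ implies $\int_S|a^j|\le\varepsilon$ for all $j$.

(b) We construct by induction simple functions $c_i$ and measure-preserving bijections $T_i$ of $\Omega$, defined up to null sets. Each $T_i$ preserves every cube of $\mathcal U$ and is the identity elsewhere. Start from $T_0=\rm id$. At step $i$ choose $\eta_i>0$ with
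$$\eta_i\le2^{-i}\eta,\qquad\eta_i\|c_l\|_\infty\le2^{-i}\varepsilon/P\quad\text{for all }l<i.$$
Lemma 8, applied to $(U_i,z_i,|A_i|,\varepsilon/P,\eta_i)$, gives $\nu_i$ and $\tilde c_i$. Lemma 2, applied to $(A_i,\nu_i,\varepsilon/P)$, gives $c_i$.

The sets $S_i=\{c_i\ne0\}$ and $\tilde S_i=\{\tilde c_i\ne0\}$ lie in $U_i$. The two functions take each non-zero value on sets of equal measure. So there is a measure-preserving bijection $\tau_i:S_i\to\tilde S_i$ with $\tilde c_i\circ\tau_i=c_i$. Define $T_i$ as follows.

- On $S_i$ it is $\tau_i$.
- On $T_{i-1}^{-1}(\tilde S_i)\setminus S_i$ it is a measure-preserving bijection onto $T_{i-1}(S_i)\setminus\tilde S_i$, which has the same measure.
- Elsewhere it is $T_{i-1}$.

Thus $|\{T_i\ne T_{i-1}\}|\le2\eta_i$. Let $T=T_P$. Then $|\{T\ne{\rm id}\}|\le2\eta$, and $T=\tau_i$ on $S_i$ outside a set of measure at most $2\sum_{l>i}\eta_l$. Consequently
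$$\int f(Tx,c_i)\,dx\le I_f(\tilde c_i)+4r_1\varepsilon/P\le|A_i|\,h^\Lambda_{U_i}(z_i)+C\varepsilon/P.\tag{7}$$

(c) Let $c^j=\sum_{j_i=j}c_i$. The terms of this sum are carried by the disjoint sets $A_i$, and $|\{c^j\neq0\}|\le\eta$. Define on $\Omega$
$$w^j=v^j+(c^j-e^j)-\Pi(c^j-e^j)\in\mathcal N\cap L^1.$$
By Lemmas 2 and 7, $\|w^j-\lambda^j\|_*\le2\varepsilon$ and $\|w^j-a^j-c^j\|_1\le4\varepsilon$. The Lipschitz bound gives
$$f(Tx,a^j+c^j)\le f(x,a^j)+f(Tx,c^j)+2r_1|a^j|\,\big(1_{\{c^j\ne0\}}+1_{\{T\ne\rm id\}}\big).$$
Using (7) and Lemma 7, we obtain
$$\int f(Tx,w^j)\,dx\le I_f(a^j)+\sum_U\int_Uh_U^\Lambda(e^j)\,dx+C\varepsilon\le G(\lambda^j)+C\varepsilon.$$
Apply (R4) in each cube. It shows that $T$ is a limit in measure of elements of $\mathcal G^\infty$ which preserve each cube and are the identity elsewhere. By Lemma 6 one of them satisfies (6).

(d) Choose a sequence $(\lambda^j)$ such that the points $(\lambda^j,G(\lambda^j))$ are dense in the graph of $G$, where $\mathcal N$ carries the norm $\|\cdot\|_*$. Let $\Psi_n$ and $w_n^j$, $j\le n$, satisfy (6) with $\varepsilon=1/n$.

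Given $\lambda\in\mathcal N$, choose $j(n)\le n$ with $\|\lambda^{j(n)}-\lambda\|_*\to0$ and $G(\lambda^{j(n)})\to G(\lambda)$. Put $v_n=w_n^{j(n)}$. Then $\|v_n-\lambda\|_*\to0$ and $\limsup J_{\Psi_n}(v_n)\le G(\lambda)$. By (H1) the sequence $(v_n)$ is bounded in $L^1$, so it converges weakly to $\lambda$. Part (1) gives the convergence of the energies. ∎

*Proof of Theorem 4.* By (H1) the sublevel sets of $J_\Phi$ are bounded. Hence $\bar J_\Phi$ can be computed with sequences, or with the norm $\|\cdot\|_*$. Theorem 5(1), with $\Phi_n=\Phi$, gives $\bar J_\Phi\ge G_\Phi$.

Assume (H2). Let $(O_i)$ be a countable base of non-empty open sets of $(\mathcal N,\|\cdot\|_*)$, and put $m_i(\Phi)=\inf_{O_i}J_\Phi$. This is finite by (H1) and Theorem 5(2). By Lemma 6, $\Phi\mapsto J_\Phi(v)$ is continuous for each $v\in\mathcal N\cap L^1$, so $m_i$ is upper semi-continuous. Since $\mathcal G$ is complete, the points at which all the $m_i$ are continuous form a dense $G_\delta$.

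Let $\Phi$ be such a point and let $\lambda\in O_i$. Take $\Psi_n$ and $v_n$ as in Theorem 5(2). Then $v_n\in O_i$ for large $n$, and
$$m_i(\Phi)=\lim m_i(\Phi\circ\Psi_n)\le\lim J_{\Phi\circ\Psi_n}(v_n)=G_\Phi(\lambda).$$
Therefore $\bar J_\Phi(\lambda)=\sup_{O_i\ni\lambda}m_i(\Phi)\le G_\Phi(\lambda)$. ∎

*Remark.* The same argument applies to another notion of typical medium. Let $f_1(z)$ and $f_2(z)$ satisfy (H1), and let $f=f_1$ on a set $A$ and $f=f_2$ elsewhere. The measurable subsets of $\Omega$, modulo null sets, are complete for the distance $|A\triangle A'|$. Each $m_i$ is upper semi-continuous in $A$, and $\Psi_n^{-1}(A)\to A$. Hence $\bar J_{\rm id}=G$ for a dense $G_\delta$ of sets $A$.

## 4. SOME PROPERTIES OF $g^\Lambda$ AND $G$

Hypotheses (H0) and (H1) are in force. The functions $g(x,\cdot)\le g^\Lambda(x,\cdot)\le f(x,\cdot)$ are convex and finite, and
$$g^*=f^*+\delta(\cdot|\Gamma(x)),\qquad(g^\Lambda)^*=f^*+\delta(\cdot|\Gamma^\Lambda(x)).\tag{8}$$

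**Proposition 9.** (1) *One has $\bar F\le G$ on $\mathcal N$. Equality holds on all of $\mathcal N$ if and only if*
$$\Gamma^\Lambda(x)\cap\operatorname{dom}f^*(x,\cdot)\subset\Gamma(x)\quad\text{a.e.}\tag{9}$$

(2) *Condition* (9) *holds if $\Lambda=\mathbb R^d$, and also if $I_f$ is $\sigma(L^1,\mathcal C_0)$ l.s.c.*

(3) *If $\Lambda\ne\mathbb R^d$, it fails for some integrand of the form $a(x)|z|$ with $1\le a\le2$.*

*Proof.* (1) The singular terms of $\bar F$ and $G$ agree. Constant fields belong to $\mathcal N$. Testing with rational constants shows that $\bar F=G$ on $\mathcal N$ if and only if $g(x,\cdot)=g^\Lambda(x,\cdot)$ a.e. By (8) this is (9).

(2) In the first case $\Gamma^\Lambda=\Gamma$. In the second case $h=f_\infty$ a.e. by [8, Proposition 7(2)], so $\operatorname{dom}f^*(x,\cdot)\subset\Gamma(x)$ a.e.

(3) Let $A$ be a dense open subset of $\Omega$ with $|A|<|\Omega|$. Put $a=1$ on $A$ and $a=2$ elsewhere. Then $\Gamma(x)$ is the unit ball for every $x$. Let $\zeta\notin\Lambda$ be a unit vector. Since $\Lambda$ is closed, $t\zeta\in\Gamma^\Lambda(x)$ for some $t\in\,]1,2]$. So (9) fails outside $A$. ∎

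*Comment.* Condition (9) is unchanged when $f$ is composed with $\Phi$. Under (H2) it is therefore necessary and sufficient for the formula of [8] to give the constrained relaxation in the generic medium.

According to [8, Proposition 7(2)], $I_f$ is l.s.c. on $L^1$ if and only if $f_\infty=h$ a.e. Under the constraint, only the directions of the wave cone matter.

**Theorem 10.** *Consider the following properties.*

(i) *For a.e. $x$, $f_\infty(x,z)=h(x,z)$ for all $z\in\Lambda$.*

(ii) *For every $\Phi\in\mathcal G$, $J_\Phi$ is $\sigma(L^1,\mathcal C_0)$ l.s.c. on $\mathcal N\cap L^1$.*

(iii) *The same holds for a non-meager set of $\Phi$.*

*Then* (i) ⇒ (ii) ⇒ (iii). *Under* (H2) *the three properties are equivalent.*

*Proof.* By (8), $g^\Lambda(x,\cdot)=f(x,\cdot)$ if and only if $\operatorname{dom}f^*(x,\cdot)\subset\Gamma^\Lambda(x)$, that is, $f_\infty(x,\cdot)\le h(x,\cdot)$ on $\Lambda$. The reverse inequality always holds a.e. [8, Proposition 7(1)]. So (i) means that $g^\Lambda=f$ a.e.

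If (i) holds, then $J_\Phi=G_\Phi\le\bar J_\Phi\le J_\Phi$ on $\mathcal N\cap L^1$, which is (ii). Baire's theorem gives (iii).

If (iii) and (H2) hold, Theorem 4 provides a $\Phi$ with $J_\Phi=\bar J_\Phi=G_\Phi$ on $\mathcal N\cap L^1$. Testing with constants gives $\int g^\Lambda(\cdot,z)=\int f(\cdot,z)$ for all $z$. Since $g^\Lambda\le f$, the two integrands agree a.e. ∎

## 5. EXAMPLES

**Example 1** (the word "generic" cannot be removed). Let $\Omega=\,]-1,1[^2$, $d=2$, $\mathcal A=\operatorname{curl}$, and $0<\varepsilon<1$. Let
$$f(x,z)=f_\pm(z)=|z_2\pm z_1|+\varepsilon|z_1|\quad\text{for }\pm x_2>0,\qquad u=1_{\{x_2>0\}}.$$
On the interface $h=f_+\square f_-$. We have $f_\pm(z)\ge\varepsilon|z_2|$ and $f_\pm(\mp\frac12,\frac12)=\varepsilon/2$. Hence $G(Du)=\bar F(Du)=2\varepsilon$.

On the other hand, the field $\sigma=(\pm1,1)$ for $\pm x_2>0$ is divergence free and satisfies $\sigma(x)\cdot z\le f(x,z)$. Suppose $Du_n\in L^1$ and $Du_n\to Du$ weakly. After adding constants, $u_n\to u$ in $L^1$. For $\psi\in\mathcal D(\Omega)$ with $0\le\psi\le1$,
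$$I_f(Du_n)\ge-\int u_n\,\sigma\cdot D\psi\,dx\longrightarrow\int\psi(x_1,0)\,dx_1 .$$
So $\bar J_{\rm id}(Du)\ge2$. Yet by Theorem 4 and Proposition 9 the formula of [8] is exact, for all $u\in BV(\Omega)$, after a generic displacement of this medium.

**Example 2** (interfaces in plasticity). This is the incompressible version of [8, Example 5]. Let $\Omega$ be simply connected and Lipschitz. Let $\mathbb R^d$ be the space of trace-free symmetric matrices and $\mathcal A$ the Saint-Venant compatibility operator. Then
$$\ker\mathbb A(\xi)=\{p\odot\xi\mid p\cdot\xi=0\},$$
where $\odot$ is the symmetrized tensor product. So (H0) holds, and $\mathcal N$ consists of the strains of the divergence-free $u\in BD(\Omega)$.

Let $f^*(x,\cdot)=\psi(x,\cdot)+\delta(\cdot|B(x))$. Here $B(x)$ is a measurable closed convex yield set lying between two fixed balls centered at $0$. The convex normal integrand $\psi$ satisfies $0\le\psi\le M$ on $B(x)$. Then $f_\infty-M\le f\le f_\infty$, so (H1) and (H2) hold.

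Suppose that $B$ takes the values $B_1$ and $B_2$ on the two sides of a smooth hypersurface $\Sigma$ with normal $n$. Then $\Gamma=B$ off $\Sigma$, $\Gamma=B_1\cap B_2$ on $\Sigma$, and $G=\bar F$. A jump $[u]$ across $\Sigma$ costs
$$\delta^*([u]\odot n\mid B_1\cap B_2).$$
The law of [12] for the fixed interface $\Sigma$ is
$$\min\{\delta^*(p_1\odot n|B_1)+\delta^*(p_2\odot n|B_2)\mid p_1+p_2=[u],\ p_i\cdot n=0\},$$
which is at least as large. By Theorem 5, the first law is the $\Gamma$-limit along a sequence of smooth interfaces converging uniformly to $\Sigma$, with the same two materials in the same amounts. No sequence of uniformly vanishing volume-preserving displacements gives less.

**Example 3** (from von Mises to Tresca). In the setting of Example 2 take $N=3$. Let $A$ be a dense open subset of $\Omega$ with $|A|<|\Omega|$. Let $B(x)$ be the ball of radius $R_1$ on $A$ and the ball of radius $R_2\ge2R_1/\sqrt3$ elsewhere. Then $\Gamma(x)$ is the ball of radius $R_1$ for all $x$. So $\bar F$ assigns the weaker von Mises criterion to the whole body.

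For orthogonal unit vectors $p,\xi$ one has $|p\odot\xi|=1/\sqrt2$. The maximum of $\sigma p\cdot\xi$ over such pairs is half the difference between the extreme eigenvalues of $\sigma$. Hence
$$\Gamma^\Lambda(x)=\{\sigma\mid\sigma_{\max}-\sigma_{\min}\le\sqrt2\,R_1\}.$$
This Tresca set contains the ball of radius $R_1$ and lies in the ball of radius $2R_1/\sqrt3$.

By (8) and Theorem 4, for generic $\Phi$ the weak phase $\Phi^{-1}(A)$ keeps its von Mises criterion. The relaxed yield set of the strong phase is exactly this Tresca set, however large $R_2$ is and however small $|A|$ is. For $N=2$ one has $\Lambda=\mathbb R^d$, and the prediction of $\bar F$ is generically correct.

**Example 4.** Let $\mathcal A$ be the row-wise curl on $m\times N$ matrices, $m\ge2$. Let $f(x,z)=|z|_{q(x)}$ be the Schatten norm with an arbitrary measurable exponent $q:\Omega\to[1,\infty]$. Then $h(x,\cdot)\ge|\cdot|_\infty$, and all Schatten norms agree on matrices of rank one. So (i) of Theorem 10 holds. Hence
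$$u\mapsto\int_\Omega|Du|_{q(x)}\,dx$$
is $L^1$ l.s.c. on $W^{1,1}(\Omega;\mathbb R^m)$, with no genericity assumption. In contrast, $I_f$ is not $\sigma(L^1,\mathcal C_0)$ l.s.c. if $q=\infty$ on a dense open set $A$ with $|A|<|\Omega|$ and $q=1$ elsewhere. In that case $h(x,\cdot)=|\cdot|_\infty$ differs from $f_\infty(x,\cdot)$ outside $A$.

## APPENDIX 1

Let $P_t$ be the Poisson kernel of $\mathbb R^N$, acting on periodic functions. Let $v\in L^1(\mathbb T)$, $v\ne0$, satisfy $\mathcal Av=0$ on $\mathbb T$. Put $V_t=P_t*v$ and $W_t=P_t*|v|$. These functions are harmonic in $(x,t)$, with $|V|\le W$ and $W>0$. The symbols $\nabla$ and $\Delta$ refer to $(x,t)$.

**Lemma A1.** *For $\kappa>0$ let $Z=\{(x,t)\mid\operatorname{dist}(V,\Lambda)>\kappa W\}$. There is $C_\kappa>0$, depending only on $\kappa$ and $\mathcal A$, such that*
$$\iint_Zt\,\frac{|\nabla W|^2}{W}\,dx\,dt\le C_\kappa\|v\|_1 .$$

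*Proof.* (1) Fix $(x,t)\in Z$. The vector $z=V_t(x)/W_t(x)$ lies in the compact set $\{|z|\le1,\ \operatorname{dist}(z,\Lambda)\ge\kappa\}$. Hence
$$M(\xi)=\frac{\mathbb A(\xi)^{T}\mathbb A(\xi)z}{|\mathbb A(\xi)z|^2}$$
is homogeneous of degree $0$ and smooth on the unit sphere, with bounds depending only on $\kappa$ and $\mathcal A$. For $\xi\in\mathbb Z^N\setminus\{0\}$ we have $M(\xi)\cdot z=1$ and $M(\xi)\cdot\hat v(\xi)=0$.

Put $s=t/2$ and $e=zW_s-V_s$. Then $M(\xi)\cdot\hat e(\xi)=\hat W_s(\xi)$ for these $\xi$. Let $\partial$ be one of the first derivatives in $(x,t)$, and let $\ell(\xi)$ be the corresponding symbol, $2\pi i\xi_j$ or $-2\pi|\xi|$. Comparing Fourier coefficients gives
$$s\,\partial W(x,t)=\int_{\mathbb R^N}s^{-N}K\Big(\frac{x-y}s\Big)\cdot e(y)\,dy,\qquad\hat K(\xi)=\ell(\xi)\exp(-2\pi|\xi|)\,M(\xi).$$

(2) Since $\hat K$ is integrable, $K$ is bounded. Moreover $|\partial^\alpha\hat K(\xi)|\le C_\alpha|\xi|^{1-|\alpha|}$. So the piece of $K$ with frequencies $|\xi|\sim2^j$ is bounded by $C2^{j(N+1)}(1+2^j|y|)^{-N-2}$. Summing over $j\in\mathbb Z$ gives $|K(y)|\le C|y|^{-N-1}$. Thus $|K|\le CP_1$.

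(3) By the Cauchy–Schwarz inequality and $P_s*W_s=W_t$,
$$t^2\,\frac{|\nabla W(x,t)|^2}{W(x,t)}\le C\,\Big(P_s*\frac{|e|^2}{W_s}\Big)(x)=C\Big[P_s*\frac{|V_s|^2}{W_s}-\frac{|V_t|^2}{W_t}\Big](x).$$
The equality follows by expanding $|e|^2$. The same identity shows that the bracket is non-negative at every point, in $Z$ or not.

Let $D(t)=\int_{\mathbb T}|V_t|^2/W_t\,dx$, so that $0\le D\le\|v\|_1$. The integral of the statement, restricted to $t_0<t<t_1$, is at most
$$C\int_{t_0}^{t_1}[D(t/2)-D(t)]\,\frac{dt}t\le C\int_{t_0/2}^{t_0}D(t)\,\frac{dt}t\le C\log2\,\|v\|_1 .$$
Let $t_0\to0$ and $t_1\to\infty$. ∎

## APPENDIX 2

*Proof of Proposition 3.* (1) We may suppose that $H$ is $1$-Lipschitz. Let $0<\varepsilon<1$ and $R>\sup\|v_n\|_1$. Put $L=2R/\varepsilon$, $\kappa=\varepsilon/4$, and $\varepsilon'=\varepsilon/C_\kappa$. Choose a smooth function $\theta$ on $[0,\infty[$ with
$$\theta(r)=\varepsilon r\ \ (r\le L),\qquad0\le\theta''(r)\le\varepsilon'/r,\qquad\theta''(r)=\varepsilon'/r\ \ (r\ge2L).$$
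Then $\theta(r)\ge\varepsilon r$, and $\theta(r)/r\to\infty$ as $r\to\infty$. On the cone $\{|z|\le r\}$ define
$$Q(z,r)=\max\{H(z)-R,\,-\theta(r)\},\qquad\beta(z)=Q(z,|z|).$$
For large $r$ we have $Q=H-R$. So $Q$ and $\beta$ are Lipschitz and $\beta-H$ is bounded. Also $\beta(z)\le(|z|-R)^+$.

(2) Let $v,V,W,Z$ be as in Appendix 1, with $\|v\|_1\le R$, and let $Y=Q(V,W)$. We claim that, in the sense of distributions,
$$\Delta Y\ge-\varepsilon'\,1_Z\,|\nabla W|^2/W.\tag{10}$$
It suffices to check this on three open sets which cover $\mathbb T\times\,]0,\infty[$.

- On $Z$, the function $Y+\theta(W)=(H(V)-R+\theta(W))^+$ is subharmonic, and $\Delta\theta(W)=\theta''(W)|\nabla W|^2$.
- On $\{W<L\}$, $Y$ is the maximum of two subharmonic functions.
- On $\{H(V)-R>-\theta(W)\}$, $Y=H(V)-R$ is subharmonic.

A point outside the last two sets satisfies $H(V)\le R-\varepsilon W\le-\varepsilon W/2$. Since $H\ge0$ on $\Lambda$, this gives $\operatorname{dist}(V,\Lambda)\ge\varepsilon W/2$, so the point lies in $Z$. This proves (10).

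(3) Let $\phi(t)=\int_{\mathbb T}1_Z|\nabla W|^2/W\,dx$. By Lemma A1, $\varepsilon'\int_0^\infty t\phi(t)\,dt\le\varepsilon\|v\|_1$. By (10) the function
$$y(t)=\int_{\mathbb T}Y(x,t)\,dx+\varepsilon'\int_t^\infty(s-t)\phi(s)\,ds$$
is convex. As $t\to\infty$ it has the finite limit $Q(\int v,\|v\|_1)\ge-\varepsilon\|v\|_1$, so it is non-increasing. As $t\to0$, $(V_t,W_t)\to(v,|v|)$ in $L^1$. Hence
$$\int_{\mathbb T}\beta(v)\,dx\ge-2\varepsilon\|v\|_1 .\tag{11}$$
This also holds for $v=0$.

(4) The function $|\beta(a_n+c_n)-\beta(a_n)-H(c_n)|$ is bounded by $C|c_n|$ and by $C+2|a_n|$, with $C$ independent of $n$. It therefore tends to $0$ in measure and is equi-integrable, so it tends to $0$ in $L^1$. With (11) we obtain
$$\liminf\int H(c_n)\ge-2\varepsilon\sup_n\|v_n\|_1-\sup_n\int(|a_n|-R)^+ .$$
Let $R\to\infty$ and $\varepsilon\to0$. ∎
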